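# Kantorovich's criterion for inexact Newton methods with small fixed forcing terms, and the Banach spaces in which it holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Newton method under the residual controls of Shen and Li, for operators whose derivative satisfies the affine invariant Lipschitz condition with constant γ on the ball of radius 1/γ about the initial point. We prove convergence under Kantorovich's own criterion αγ ≤ 1/2, provided that the derivative at the solution is bounded below on some closed hyperplane and the forcing terms meet an explicit tolerance depending on that bound. The tolerance need not vanish as αγ → 1/2. We then determine all Banach spaces in which one positive relative tolerance serves for every operator with αγ ≤ 1/2. They include the real Lᵖ spaces with 1 < p < ∞, p ≠ 2, and ℝᵈ with a generic norm. They exclude Hilbert spaces of dimension at least two.

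*Keywords:* Nonlinear equation; Inexact Newton methods; Lipschitz condition; Kantorovich-type theorem; Geometry of Banach spaces

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces (complex spaces are regarded as real ones), and let $F$ be a continuously Fréchet differentiable operator from an open set $D\subseteq X$ into $Y$. The standard tool for solving
$$F(x)=0 \tag{1.1}$$
is Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n=0,1,\dots. \tag{1.2}$$
Its semilocal theory rests on Kantorovich's theorem [10]. Suppose that $F'(x_0)$ is invertible, that $\gamma>0$, that $D$ contains the closed ball $\overline B(x_0,1/\gamma)$, and that
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\gamma\|x-y\|\quad\text{for all }x,y\in\overline B(x_0,1/\gamma), \tag{1.3}$$
$$\alpha\gamma\le\tfrac12,\qquad\text{where }\alpha:=\|F'(x_0)^{-1}F(x_0)\|. \tag{1.4}$$
We call these the *Kantorovich hypotheses*. They imply that $F$ has exactly one zero $x^*$ in that ball, that $\gamma\|x^*-x_0\|\le1-\sqrt{1-2\alpha\gamma}$, and that (1.2) converges to $x^*$. Scalar quadratics show that the constant $1/2$ cannot be increased.

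For large problems the linear equation in (1.2) is solved only approximately, which gives the inexact Newton method.

**Algorithm A**$[r_n;x_0]$. For $n=0,1,\dots$, choose $s_n$ with
$$F'(x_n)s_n=-F(x_n)+r_n \tag{1.5}$$
and put $x_{n+1}=x_n+s_n$.

Its local theory goes back to [4,16]. We use the residual controls of Shen and Li [14],
$$\|F'(x_0)^{-1}r_n\|\le\eta_n\|F'(x_0)^{-1}F(x_n)\|^{1+\beta}, \tag{1.6}$$
and write $\eta:=\sup_n\eta_n$. For $\beta=0$, Guo [7] gave a semilocal criterion which at $\eta=0$ reads $\alpha\gamma\le0.180\ldots$. Shen and Li [14, Theorem 3.1] treated $0\le\beta\le1$ and recovered (1.4) at $\eta=0$. For $\beta=0$ their criterion is
$$\alpha\gamma\le\frac{(1-\eta)^2}{(1+\eta)\,(2(1+\eta)-\eta(1-\eta)^2)}. \tag{1.7}$$
Ferreira and Svaiter [6] later treated general majorants. In the Lipschitz case their condition is $\alpha\gamma<1/2$ together with
$$\eta\le\frac{1-\sqrt{2\alpha\gamma}}{1+\sqrt{2\alpha\gamma}}. \tag{1.8}$$
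Refinements using center-Lipschitz constants or restricted domains appear in [1,2]. In [6,7,14], every positive forcing term lowers the admissible value of $\alpha\gamma$ below $1/2$. In particular, (1.7) and (1.8) force $\eta=O(1-2\alpha\gamma)$.

The present paper determines when this loss is necessary. Let $\kappa\in(0,1]$ and $\psi\in X^*$ satisfy
$$\|F'(x_0)^{-1}F'(x^*)v\|\ge\kappa\|v\|\quad\text{for each }v\in\ker\psi, \tag{1.9}$$
and put
$$N:=\lceil 6+\log_2(1/\kappa)\rceil. \tag{1.10}$$
In a Euclidean space, $\kappa$ is a lower bound for the *second* smallest singular value, so $F'(x^*)$ may be singular. Under the Kantorovich hypotheses we prove the following.

* The method converges whenever $\eta\alpha^\beta\le1/(10N^2)$, for any $\beta\ge0$ (Theorem 3.1 and Corollary 3.1). If $\alpha\gamma<1/2$, then $\kappa=\sqrt{1-2\alpha\gamma}$ is always admissible.
* If $X$ is a Hilbert space and the operators $F'(x_0)^{-1}F'(x)$ are self-adjoint, then $\eta\alpha^\beta\le1/640$ suffices (Corollary 3.2).
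* For $\beta=0$, a positive tolerance depending only on $X$ exists if and only if no contractive commutative product on $X$ comes arbitrarily close to having a norm-one unit on a plane (Theorem 4.1). For uniformly smooth $X$, this means that $X$ has no almost isometric, almost contractively complemented Euclidean planes (Theorem 4.2).

We use the regions introduced by Ferreira and Svaiter [5,6] for Newton's method. Treating one nearly singular direction separately is familiar from the local theory of singular roots; see [3] and, for inexact steps, [11]. Our main new step is Lemma 2.3. It compares the iterates with exact Newton points and repeatedly moves the point of comparison, so that the errors do not accumulate.

## 2. Preliminaries

Under the Kantorovich hypotheses, replacing $F$ by $x\mapsto\gamma F'(x_0)^{-1}F(x_0+x/\gamma)$ gives
$$Y=X,\qquad x_0=0,\qquad F'(0)=I,\qquad \gamma=1,\qquad \|F(0)\|\le\tfrac12.$$
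We call such an operator *normalized*. This change preserves (1.9) and the relative size of the residuals. Throughout this section $F$ is normalized. For $x,y$ in the closed unit ball, Taylor's formula and Banach's lemma give
$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac12\|y-x\|^2,\qquad \|F'(x)^{-1}\|\le\frac1{1-\|x\|}\ \text{ if }\|x\|<1. \tag{2.1}$$

Call $(p,w)$ a *Kantorovich pair* if $w>0$, $\|p\|\le1-w$ and $\|F(p)\|\le w^2/2$. For instance, $(0,1)$ is such a pair. Write $p^+:=p-F'(p)^{-1}F(p)$. The first lemma is essentially classical (cf. [5]).

**Lemma 2.1.** *Let $(p,w)$ be a Kantorovich pair. Then $\|p^+-p\|\le w/2$ and $\|p-x^*\|\le w$. Moreover, $(p^+,w/2)$ is a Kantorovich pair, and so is $(q,\,w-\|q-p\|)$ for each $q$ in the segment $[p,p^+]$.*

*Proof.* By (2.1), $s:=p^+-p$ has norm at most $w/2$. If $\|s\|\le\ell\le w/2$ and $0\le\tau\le1$, then $\|p+\tau s\|\le1-(w-\tau\ell)$ and
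$$\|F(p+\tau s)\|\le\tfrac12(1-\tau)w^2+\tfrac12\tau^2\ell^2\le\tfrac12(w-\tau\ell)^2 .$$
The choices $\ell=w/2$ and $\ell=\|s\|$ give the stated pairs. By iteration, Newton's sequence from $p$ converges to a zero within distance $w$ of $p$. This zero lies in the closed unit ball, so it is $x^*$. □

We say that $x$ is *$(\varepsilon,\rho)$-close* to a Kantorovich pair $(p,w)$ if
$$\|x-p\|\le\varepsilon w\quad\text{and}\quad\|F(x)\|\le\rho w^2/2.$$
A step from $x$ to $x'$ is a *$\theta$-step* if $\|F(x)+F'(x)(x'-x)\|\le\theta\|F(x)\|$. It is *good* if
$$\|x'\|<1,\qquad\|x'-x\|^2\le\|F(x)\|,\qquad\|F(x')\|\le\tfrac12\|F(x)\|. \tag{2.2}$$

**Lemma 2.2.** *Let $x$ be $(\varepsilon,\rho)$-close to $(p,w)$, where $\varepsilon<1$, and let $x'$ be obtained from $x$ by a $\theta$-step. Put*
$$\varepsilon':=\frac{\varepsilon+\varepsilon^2+\theta\rho}{1-\varepsilon},\qquad\rho':=4\theta\rho+(1+2\varepsilon+\varepsilon')^2 . \tag{2.3}$$
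*If $\varepsilon'<1$, then $x'$ is $(\varepsilon',\rho')$-close to $(p^+,w/2)$. If in addition*
$$(1+\theta)^2\rho\le2(1-2\theta)(1-\varepsilon)^2, \tag{2.4}$$
*then the step is good.*

*Proof.* Let $r:=F(x)+F'(x)(x'-x)$. Since $F(p)+F'(p)(p^+-p)=0$, we have
$$F'(x)(x'-p^+)=r+\big[F(p)-F(x)-F'(x)(p-x)\big]+\big[F'(p)-F'(x)\big](p^+-p).$$
The right side has norm at most $(\theta\rho+\varepsilon^2+\varepsilon)w^2/2$, and $\|F'(x)^{-1}\|\le1/((1-\varepsilon)w)$. Hence $\|x'-p^+\|\le\varepsilon'w/2$. It follows that $\|x'\|<1$ and $\|x'-x\|\le(1+2\varepsilon+\varepsilon')w/2$. By (2.1),
$$\|F(x')\|\le\theta\|F(x)\|+\tfrac12\|x'-x\|^2, \tag{2.5}$$
which is at most $\rho'(w/2)^2/2$. Finally, (2.4) gives
$$\|x'-x\|^2\le\frac{(1+\theta)^2\|F(x)\|^2}{(1-\varepsilon)^2w^2}\le(1-2\theta)\|F(x)\|,$$
and (2.2) follows from (2.5). □

The number $\varepsilon$ grows under (2.3). The next lemma uses (1.9) to restore it. Let $\Omega$ be the set of points that are $(\frac1{20},\frac74)$-close to some Kantorovich pair $(p,w)$ with $w\le\kappa/64$.

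**Lemma 2.3.** *Suppose that (1.9) holds. Let $x\in\Omega$, and let $x'$ be obtained from $x$ by a $\frac1{200}$-step. Then this step is good. If $x''$ is obtained from $x'$ by a further $\frac1{200}$-step, then that step is also good, and at least one of $x',x''$ belongs to $\Omega$.*

*Proof.* Write the pair associated with $x$ as $(a,2w)$, so that $w\le\kappa/128$. Put $b:=a^+$ and $c:=b^+$. Then $(b,w)$ and $(c,w/2)$ are Kantorovich pairs. Apply Lemma 2.2 with $\theta=0.005$, first with $(\varepsilon,\rho)=(0.05,1.75)$ and then with $(\varepsilon,\rho)=(0.065,1.393)$. Condition (2.4) holds both times, so both steps are good, and
$$\|x'-b\|\le0.065w,\qquad\|F(x')\|\le1.393\,w^2/2, \tag{2.6}$$
$$\|x''-c\|\le0.041w,\qquad\|F(x'')\|\le1.5\,w^2/8. \tag{2.7}$$

Let $A:=F'(x^*)$. By (2.1),
$$\|A(y-x^*)\|\le\|F(y)\|+\tfrac12\|y-x^*\|^2.$$
By Lemma 2.1 and (2.6), the right side is at most $4w^2$ for $y=a,b$, and at most $1.27w^2$ for $y=c,x'$. By convexity and (1.9), for $y\in[c,x']$ and $z\in\operatorname{conv}\{a,b,c,x'\}$,
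$$\psi(y)=\psi(z)\ \Longrightarrow\ \|y-z\|\le5.27w^2/\kappa\le0.042w. \tag{2.8}$$
One of the numbers $\psi(a),\psi(c),\psi(x')$ lies between the other two, equality being allowed.

*Case 1: $\psi(x')$ lies between the others.* Choose $q\in[a,b]\cup[b,c]$ with $\psi(q)=\psi(x')$. Then $\|x'-q\|\le0.042w$ by (2.8). Lemma 2.1 provides a Kantorovich pair $(q,\tilde w)$ with $\tilde w\le2w$. If $q\in[a,b]$, then $\tilde w=2w-\|q-a\|\ge w$. If $q\in[b,c]$, then
$$\tilde w=w-\|q-b\|\ge(1-0.042-0.065)w=0.893w.$$
Since $0.042\le0.893/20$ and $1.393\le\frac74(0.893)^2$, we get $x'\in\Omega$.

*Case 2: $\psi(c)$ lies between the others.* By (2.8), $c$ is within $0.042w$ of a point of $[a,x']$. As $\|a\|\le1-2w$ and $\|x'\|\le1-0.935w$, we get $\|c\|\le1-0.893w$.

*Case 3: $\psi(a)$ lies between the others.* By (2.8), $a$ is within $0.042w$ of a point of $[c,x']$. Hence $\|c-a\|\le\|c-x'\|+0.042w\le0.607w$, and again $\|c\|\le1-0.893w$.

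In Cases 2 and 3, $(c,0.893w)$ is a Kantorovich pair, because $\|F(c)\|\le w^2/8$. Then (2.7) gives $x''\in\Omega$. □

The last lemma will be used to verify (1.9). A *product* on $X$ is a symmetric bilinear map $M:X\times X\to X$ with $\|M(x,y)\|\le\|x\|\|y\|$. Associativity is not required. The averaging argument below is of a standard kind (cf. [12]).

**Lemma 2.4.** *Let $T:=I-F'(x^*)$. Then*
$$\|x^*-\tau Tx^*\|\le\tfrac12+\tfrac12\|x^*\|^2\big((1-\tau)^2+\tau^2\big)\quad\text{for }0\le\tau\le1. \tag{2.9}$$
*If $X$ is reflexive, there is a product $M$ with $M(x^*,\cdot)=T$. If $X$ is a Hilbert space and $F'(x)$ is self-adjoint for $\|x\|\le1$, then $M$ can be chosen so that $\langle M(x,y),z\rangle$ is symmetric in all three variables.*

*Proof.* Let $G(x):=x-F(x)$, so that $G(x^*)=x^*$ and $G'(0)=0$. Expanding $G((1-\tau)x^*)$ once about $x^*$ and once about $0$, and using (2.1), gives (2.9).

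Let $E$ be a finite-dimensional subspace containing $x^*$, and let $0<\epsilon<1$. Take a smooth probability density $\chi$ on $E$ with compact support in $\{\|y\|<\epsilon\}$. The map $H(x):=\int_EG(x+y)\chi(y)\,dy$ is smooth near $\{x\in E:\|x\|\le1-\epsilon\}$, and $\|H''\|\le1$ there. Set
$$M_{E,\epsilon}:=\int_0^1H''\big(t(1-\epsilon)x^*\big)\,dt .$$
For $y\in E$, the vector
$$(1-\epsilon)M_{E,\epsilon}(x^*,y)=H'((1-\epsilon)x^*)y-H'(0)y$$
is within $3\epsilon\|y\|$ of $Ty$. Let $M(x,y)$ be the weak limit of $M_{E,\epsilon}(x,y)$ along an ultrafilter for which $E$ increases to $X$ and $\epsilon\to0$. This is the required product. In the self-adjoint case, $\langle H'(x)y,z\rangle$ is symmetric in $y,z\in E$. This symmetry survives differentiation and passage to the limit. □

## 3. Kantorovich-type convergence criterion

We return to a general operator $F$ and state the main convergence theorem.

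**Theorem 3.1.** *Suppose that the Kantorovich hypotheses and (1.9) hold, and let $N$ be given by (1.10). Let $\beta\ge0$, put $\theta_n:=\eta_n(2^{-n}\alpha)^\beta$, and suppose that*
$$\sum_{n=0}^{N-1}\theta_n\le\frac1{10N}\qquad\text{and}\qquad\theta_n\le\frac1{200}\quad\text{for }n\ge N. \tag{3.1}$$
*Then, for any residuals satisfying (1.6), Algorithm A$[r_n;x_0]$ is well defined, and its iterates stay in $B(x_0,1/\gamma)$ and converge to $x^*$. For each $n$,*
$$\|F'(x_0)^{-1}F(x_n)\|\le2^{-n}\alpha,\qquad\|x_n-x^*\|\le(2+\sqrt2)\sqrt{\alpha/\gamma}\;2^{-n/2}. \tag{3.2}$$

*Proof.* We work with the normalized operator, keeping the original numbers $\theta_n$, and show that every step is good. If the first $n$ steps are good, then the first estimate in (3.2) holds at $x_n$. By (1.6), the next step is then a $\theta_n$-step.

Let $\{z_n\}$ be the exact Newton sequence from $0$. By Lemma 2.1, each $(z_n,2^{-n})$ is a Kantorovich pair. Since $N\ge6$, we have $\bar\varepsilon:=3/(10N)\le1/20$. Put
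$$\Lambda:=\frac{1+\bar\varepsilon}{1-\bar\varepsilon},\qquad\varepsilon_n:=\frac32\Lambda^n\sum_{k<n}\theta_k .$$
Then $\Lambda^N\le\exp\big(2N\bar\varepsilon/(1-\bar\varepsilon)\big)\le e^{12/19}<2$. So (3.1) gives $\varepsilon_n\le\bar\varepsilon$ for $n\le N$.

We claim that, for $n\le N$, the first $n$ steps are good and $x_n$ is $(\varepsilon_n,\frac32)$-close to $(z_n,2^{-n})$. This is clear for $n=0$. Assume it for some $n<N$. As $\theta_n\le1/60$, the numbers in (2.3) satisfy
$$\varepsilon'\le\Lambda\big(\varepsilon_n+\tfrac32\theta_n\big)\le\varepsilon_{n+1},\qquad\rho'\le6\theta_n+(1+3\bar\varepsilon)^2\le0.1+1.3225<\tfrac32 .$$
Condition (2.4) holds, since its left side is below $1.56$ and its right side exceeds $1.74$. Lemma 2.2 completes the induction.

Since $2^{-N}\le\kappa/64$, the claim gives $x_N\in\Omega$. By Lemma 2.3 and the second condition in (3.1), the iterates return to $\Omega$ after at most two steps, again and again, and all these steps are good.

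Thus (2.2) holds at every step. In particular each $F'(x_n)$ is invertible, $\|F(x_n)\|\le2^{-n}\|F(0)\|$, and
$$\sum_{k\ge n}\|x_{k+1}-x_k\|\le(2+\sqrt2)\,2^{-n/2}\|F(0)\|^{1/2}.$$
Hence $\{x_n\}$ converges to a zero in the closed unit ball, which is $x^*$. Undoing the normalization gives (3.2). □

**Corollary 3.1.** *Under the Kantorovich hypotheses and (1.9), the conclusions of Theorem 3.1 hold if*
$$\eta\alpha^\beta\le\frac1{10N}\max\Big\{\frac1N,\ 1-2^{-\beta}\Big\}. \tag{3.3}$$
*If $\alpha\gamma<1/2$, then (1.9) always holds with $\psi=0$ and $\kappa=\sqrt{1-2\alpha\gamma}$.*

*Proof.* The numbers $\eta\alpha^\beta2^{-n\beta}$ dominate $\theta_n$ and do not increase. By (3.3), the first $N$ of them have sum at most $1/(10N)$. The later ones are therefore at most $1/(10N^2)<1/200$. The last assertion follows from (1.3) and $\gamma\|x^*-x_0\|\le1-\sqrt{1-2\alpha\gamma}$. □

The next corollary covers gradient equations with positive definite $F'(x_0)$, in the norm $\langle F'(x_0)v,v\rangle^{1/2}$.

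**Corollary 3.2.** *Let $X$ be a Hilbert space. Suppose that the Kantorovich hypotheses hold and that $F'(x_0)^{-1}F'(x)$ is self-adjoint for each $x\in\overline B(x_0,1/\gamma)$. Then (1.9) holds with $\kappa=1/3$. Hence the conclusions of Theorem 3.1 hold whenever $\eta\alpha^\beta\le1/640$.*

*Proof.* Normalize $F$, and put $t:=\|x^*\|$ and $\delta:=1-t$. If $\delta\ge1/2$, take $\psi=0$. Otherwise let $e:=x^*/t$ and $m(x,y,z):=\langle M(x,y),z\rangle$, with $M$ from Lemma 2.4. Taking the inner product with $e$ in (2.9) gives
$$\tau t^2\big(1-m(e,e,e)\big)\le\tfrac12\delta^2+\tau^2t^2 .$$
Choose $\tau=\delta/t$, or let $\tau\to0$ if $\delta=0$. This yields $t\,m(e,e,e)\ge t-\frac32\delta$.

Let $v\perp e$ be a unit vector. Adding the values of $m(x,x,x)$ at $x=e\pm v$ gives $2m(e,e,e)+6m(e,v,v)\le4\sqrt2$. Therefore
$$3\langle Tv,v\rangle=3t\,m(e,v,v)\le(2\sqrt2-1)t+\tfrac32\delta<2 .$$
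So $\|F'(x^*)v\|\ge1/3$, and we take $\psi=\langle\cdot,e\rangle$. Here $N=8$, and Corollary 3.1 applies. □

## 4. Spaces in which Kantorovich's criterion persists

In this section $\dim X\ge2$. We say that $X$ has *property (K)* if there is $\eta_X>0$ such that the following holds for every $F$ satisfying the Kantorovich hypotheses on $X$: whenever (1.6) holds with $\beta=0$ and $\eta\le\eta_X$, the iterates stay in $\overline B(x_0,1/\gamma)$ and converge to $x^*$. Staying in the ball is part of the definition because the hypotheses say nothing about $F$ outside it.

Define
$$\mu(X):=\inf\ \sup_{y\in E,\ \|y\|\le1}\|M(u,y)-y\|,$$
where the infimum is over all products $M$ on $X$, all planes (two-dimensional subspaces) $E\subseteq X$, and all unit vectors $u\in E$.

**Theorem 4.1.** *For every real Banach space $X$ with $\dim X\ge2$, the following are equivalent.*

(a) *$X$ has property (K).*

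(b) *$\mu(X)>0$.*

(c) *There is $\kappa\in(0,1]$ such that every $F$ satisfying the Kantorovich hypotheses on $X$ satisfies (1.9) for some $\psi$.*

*In that case, for every $\beta\ge0$, the conclusions of Theorem 3.1 follow from the Kantorovich hypotheses and $\eta\alpha^\beta\le1/(10N^2)$, with $N$ depending only on $X$.*

We first collect some tools. For a unit vector $y$, let $\mathcal N(y)$ be the set of functionals $f$ with $\|f\|=f(y)=1$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $Z$ be the ultrapower of $X$ (see [8]). Its elements are classes of bounded sequences $(x_k)$ in $X$, with norm $\lim_{\mathcal U}\|x_k\|$. Every sequence of products on $X$ *induces* a product on $Z$. Norms of linear combinations of finitely many representatives converge along $\mathcal U$, uniformly for bounded coefficients. This gives two facts.

(U1) If $\mu(X)=0$, there are an induced product $M$, a plane $E\subseteq Z$ and a unit vector $u\in E$ with $M(u,y)=y$ for all $y\in E$. To see this, take a minimizing sequence $(M_k,E_k,u_k)$, and in each $E_k$ a unit vector at distance $1$ from $\mathbb Ru_k$.

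(U2) Conversely, let $E\subseteq Z$ be a plane and $u\in E$ a unit vector. If induced products $M$ make $\|(M(u,\cdot)-I)|_E\|$ arbitrarily small, then $\mu(X)=0$.

We also use the mean ergodic theorem. If $\|T\|\le1$ on a reflexive space, then $P_m:=\frac1m\sum_{j<m}T^j$ converges pointwise in norm to a projection $P$ onto $\ker(I-T)$, with $\|P\|\le1$.

**Lemma 4.1.** *Let $S$ be a bounded operator on a nonzero real Banach space. Suppose that $f(Sy)=0$ whenever $\|y\|=1$ and $f\in\mathcal N(y)$. Then $\|aI+S\|^2=a^2+\|S\|^2$ for every real $a$.*

*Proof.* This is the real form of Sinclair's theorem [15], which states the following. If $H$ belongs to a complex unital Banach algebra and $\|e^{itH}\|=1$ for all real $t$, then for every complex $\zeta$ the norm of $H+\zeta$ equals its spectral radius.

Our hypothesis gives $\|(I-tS)y\|\ge\|y\|$ for all real $t$. So $e^{tS}=\lim_n(I-tS/n)^{-n}$ is a contraction for all real $t$, and hence an isometry. Complexify the space with the norm $\|x+iy\|=\max_\vartheta\|x\cos\vartheta+y\sin\vartheta\|$, which preserves the norms of real operators. Then $H=-iS$ has real spectrum. Apply Sinclair's theorem with $\zeta=0$ and $\zeta=-ia$. □

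*Proof of Theorem 4.1.* The implication (c)⇒(a) and the final assertion follow from Corollary 3.1.

**(a)⇒(b).** Suppose that $\mu(X)=0$. Take $M,E,u$ from (U1), and write $x\cdot y$ for $M(x,y)$. We first find $v\in E$ and $\phi\in\mathcal N(u)$ with
$$\phi(v)<0\qquad\text{and}\qquad\omega\cdot\omega\ne0\ \text{ for all }\omega\in[u,v]. \tag{4.1}$$
Start with any $v\in E\setminus\mathbb Ru$ close to $-u$. If the second requirement fails, let $\omega$ be the point of $[u,v]$ nearest to $u$ with $\omega\cdot\omega=0$. Then $\omega\ne0$ and $\omega\ne u$. The square of $u-\tau\omega$ is $u-2\tau\omega$, so
$$\|u-t\omega\|\le\|u-2^{-j}t\omega\|^{2^j}\quad\text{for all }t>0,\ j\ge1 .$$
The right derivative of $\tau\mapsto\|u-\tau\omega\|$ at $0$ is $\max_{\phi\in\mathcal N(u)}\phi(-\omega)$. If it were nonpositive, letting $j\to\infty$ would give $\|u-t\omega\|\le1$ for all $t>0$, which is impossible. So $\phi(\omega)<0$ for some $\phi\in\mathcal N(u)$. Replacing $v$ by a point of $[u,\omega)$ near $\omega$ gives (4.1).

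Represent $u$ by unit vectors $u_k$ and $M$ by products $M_k$. The operators $F_k(x):=x-\frac12u_k-\frac12M_k(x,x)$ are normalized. They and their derivatives induce $F(x)=x-\frac12u-\frac12x\cdot x$ and its derivative on $Z$. For $y,s\in E$,
$$F(u-y)=-\tfrac12\,y\cdot y,\qquad F'(u-y)s=y\cdot s .$$
For $0\le n\le m$, put $\omega_n:=u+\frac nm(v-u)$ and $x_n:=u-2^{-n}\omega_n$. Then $x_0=0$ and, for $n<m$,
$$F(x_n)=-\frac{4^{-n}}2\,\omega_n\cdot\omega_n,\qquad r_n:=F(x_n)+F'(x_n)(x_{n+1}-x_n)=\frac{4^{-n}}{2m}\,\omega_n\cdot(u-v).$$
Let $\eta>0$. By (4.1) and compactness of $[u,v]$, for large $m$ we have $\|r_n\|<\eta\|F(x_n)\|$ for all $n<m$. On the other hand, $\|x_m\|\ge1-2^{-m}\phi(v)>1$.

For some $k$, these finitely many strict inequalities also hold for $F_k$ and the $k$-th representatives of the $x_n$, with $x_0$ represented by $0$. Since $\eta$ was arbitrary, $X$ fails (K).

**(b)⇒(c).** Assume that $\mu(X)>0$. We first show that $X$ is *uniformly non-square*: for some $\epsilon>0$ there are no unit vectors $x,y$ with both $\|x\pm y\|\ge2-\epsilon$.

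Suppose that such vectors exist for some $\epsilon<1$. Choose norm-one functionals $f$ and $g$ norming $x+y$ and $x-y$, respectively. Then $f(x),f(y),g(x),-g(y)\in[1-\epsilon,1]$, so $\|ax+by\|\ge(1-\epsilon)(|a|+|b|)$. Define
$$M(p,q):=f(p)f(q)\frac{x+y}2+g(p)g(q)\frac{x-y}2 .$$
We have $\|s\frac{x+y}2+t\frac{x-y}2\|\le\max\{|s|,|t|\}$. Hence $M$ is a product, and $M(x,x)-x$ and $M(x,y)-y$ have norm at most $2\epsilon$. Thus $\mu(X)\le2\epsilon/(1-\epsilon)$, which is false for small $\epsilon$.

Uniform non-squareness passes to $Z$. By James's theorem [9], uniformly non-square Banach spaces are reflexive. So $X$ and $Z$ are reflexive.

Now suppose that (c) fails. For each $k$ there is a normalized $F_k$, with zero $x_k^*$, for which no $\psi$ satisfies (1.9) with $\kappa=1/k$. Taking $\psi=0$ gives a unit vector $y_k$ with $\|F_k'(x_k^*)y_k\|<1/k$. Taking $\psi\in\mathcal N(y_k)$ gives a unit vector $v_k\in\ker\psi$ with the same property.

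Let $M_k$ be the products given by Lemma 2.4, and let $M$ be the induced product. Let $e\in Z$ be the class of $(x_k^*)$, and put $T:=M(e,\cdot)$. The space $V:=\ker(I-T)$ contains the linearly independent classes of $(y_k)$ and $(v_k)$. Hence $\dim V\ge2$ and $1\le\|T\|\le\|e\|\le1$. By (2.9),
$$\|e-\tau Te\|\le1-\tau+\tau^2\quad\text{for }0\le\tau\le1 .$$
Apply $\phi\in\mathcal N(e)$ and let $\tau\to0$. This gives $\phi(Te)=1$, that is, $\phi\circ T\in\mathcal N(e)$. By induction, $\phi(T^je)=1$ for all $j$. With $P$ the ergodic projection of $T$, the vector $u:=Pe\in V$ therefore satisfies
$$\|u\|=1,\qquad\phi(u)=1\quad\text{for every }\phi\in\mathcal N(e). \tag{4.2}$$

Let $L:=PM(u,\cdot)|_V$. Take a unit vector $y\in V$ and $f\in V^*$ with $\|f\|=f(y)=1$. The functional $x\mapsto f(PM(x,y))$ belongs to $\mathcal N(e)$, so $f(Ly)=1$ by (4.2). Lemma 4.1, applied to $S=L-I$, now gives
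$$1+\|L-I\|^2=\|L\|^2\le1 .$$
Thus $L=I$. Choose a plane $E$ with $u\in E\subseteq V$. Then $P_mM(u,\cdot)\to I$ in norm on $E$, and each $P_mM$ is an induced product. By (U2), $\mu(X)=0$, a contradiction. □

For uniformly smooth spaces, condition (b) has a linear description. Let $\ell_2^2$ be the Euclidean plane, and put
$$\lambda(X):=\inf\{\|J\|\|Q\|:\ J:\ell_2^2\to X,\ Q:X\to\ell_2^2\text{ bounded and linear},\ QJ=I\}\ \ge1 .$$

**Theorem 4.2.** *If $\lambda(X)=1$, then $X$ fails (K). If $X$ is uniformly smooth, then $X$ has (K) if and only if $\lambda(X)>1$.*

*Proof.* Identify $\ell_2^2$ with $\mathbb C$. Given $J$ and $Q$ with $\|J\|=1$, put
$$M(x,y):=\|Q\|^{-2}J\big((Qx)(Qy)\big),\qquad u:=J1/\|J1\|.$$
On the plane $J\mathbb C$, the operator $M(u,\cdot)$ is multiplication by $\|Q\|^{-2}\|J1\|^{-1}$. This number tends to $1$ as $\|Q\|\to1$. So $\lambda(X)=1$ implies $\mu(X)=0$.

Conversely, let $X$ be uniformly smooth with $\mu(X)=0$. The argument that follows is a version of the known fact that smooth unital normed algebras are Euclidean [13]. The space $Z$ is uniformly smooth, hence reflexive, and $Z^*$ is the ultrapower of $X^*$ [8]. Take $M,E,u$ from (U1). Let $P$ be the ergodic projection of $M(u,\cdot)$, with range $V\supseteq E$, and let $\phi$ be the only element of $\mathcal N(u)$.

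Let $v\in V\cap\ker\phi$ and $S:=PM(v,\cdot)|_V$. For a unit vector $y\in V$ and $f\in V^*$ with $\|f\|=f(y)=1$, the functional $x\mapsto f(PM(x,y))$ lies in $\mathcal N(u)$. Hence $f(Sy)=\phi(v)=0$. The operator $aI+S=PM(au+v,\cdot)|_V$ maps $u$ to $au+v$, so its norm is exactly $\|au+v\|$. Lemma 4.1 gives
$$\|au+v\|^2=a^2+\|v\|^2\quad\text{for }a\in\mathbb R,\ v\in V\cap\ker\phi .$$
Choose a unit vector $v_0\in V\cap\ker\phi$ and $g\in\mathcal N(v_0)$. Then
$$J(a,b):=au+bv_0,\qquad Qx:=\big(\phi(Px),\ g(Px-\phi(Px)u)\big)$$
are contractions with $QJ=I$. Represent the two vectors and the two functionals by sequences in $X$ and $X^*$. This gives operators $J_k,Q_k$ with $\|J_k\|\to1$, $\|Q_k\|\to1$ and $Q_kJ_k\to I$ along $\mathcal U$. Replacing $Q_k$ by $(Q_kJ_k)^{-1}Q_k$ shows that $\lambda(X)=1$. Theorem 4.1 completes the proof. □

**Corollary 4.1.**

(i) *Every real $L^p$ space of dimension at least two with $1<p<\infty$, $p\ne2$, has (K).*

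(ii) *For $d\ge2$, the norms on $\mathbb R^d$ with (K) form an open dense set, in the topology of uniform convergence on bounded sets.*

(iii) *Property (K) fails for Hilbert spaces of dimension at least two, for nonzero complex Banach spaces, and for spaces that are not uniformly non-square. The last class contains $\ell_1^d$ and $\ell_\infty^d$ for $d\ge2$, and all nonreflexive spaces.*

*Proof.* (i) The space is uniformly smooth. Let $q$ be the conjugate exponent, and put $c_p:=(\frac1{2\pi}\int_0^{2\pi}|\cos\vartheta|^p\,d\vartheta)^{1/p}$. Let $J$ and $Q$ be given by $f_1,f_2\in L^p$ and $g_1,g_2\in L^q$. Set $f:=(f_1^2+f_2^2)^{1/2}$ and $g:=(g_1^2+g_2^2)^{1/2}$.

Averaging over the unit circle gives $\|J\|\ge c_p\|f\|_p$ and $\|Q\|=\|Q^*\|\ge c_q\|g\|_q$. Also $2=\int(f_1g_1+f_2g_2)\le\|f\|_p\|g\|_q$. Hence
$$\lambda(L^p)\ge2c_pc_q>2c_2^2=1,$$
because Hölder's inequality is strict here when $p\ne2$.

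(ii) The norms with $\mu=0$ form a closed set, since a product for one norm becomes a product for a nearby norm after a slight rescaling.

Every norm is a limit of norms $(\sum_{i=1}^m|\phi_i(x)|^p)^{1/p}$, with linear functionals $\phi_i$ and odd $p\ge3$. Such a norm is uniformly smooth. On any plane, its $p$-th power fails to be $C^\infty$ along the kernel of some $\phi_i$, so no plane is Euclidean. In finite dimension the infimum defining $\lambda$ is attained. Therefore $\lambda>1$.

(iii) In the first two cases $\lambda(X)=1$, by orthogonal projection and by the complex Hahn–Banach theorem, respectively. The third case was settled in the proof of (b)⇒(c). □

## 5. Concluding remarks

Theorem 3.1 replaces the bound on $\alpha\gamma$ in [14, Theorem 3.1] by the best possible one. In the spaces of Theorem 4.1, and for the operators of Corollary 3.2, its tolerance is independent of the gap $1-2\alpha\gamma$. In an arbitrary Banach space, Corollary 3.1 gives a tolerance that decays only like the inverse square of the logarithm of this gap. For example, with $\beta=0$ and $1-2\alpha\gamma=2^{-12}$, it permits $\eta=1/1440$, while (1.7) and (1.8) require $\eta<10^{-4}$.

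The results have three limitations. First, they concern small forcing terms, and the constants have not been optimized; well below $\alpha\gamma=1/2$, the criteria of [6,7,14] can allow larger ones. Second, we assume (1.3) on the ball of radius $1/\gamma$, whereas [14] needs it only on a ball of radius $t^*\le1/\gamma$. Third, the tolerance obtained from Theorem 4.1 is not explicit.

We finish with two examples. In the first, Theorem 3.1 applies where the earlier criteria admit no positive forcing term. The second shows that the dependence on $\kappa$ cannot be removed.

**Example 5.1.** Let $X=C[0,1]$, $x_0=0$, $0<a\le1/2$, and
$$F(x)(s):=x(s)-a-\frac12\int_0^1\big(1+s(t-\tfrac12)\big)\,x(t)^2\,dt .$$
The kernel is positive and has integral $1$ in $t$. Hence $F'(0)=I$, $\alpha=a$, $\gamma=1$ and $x^*\equiv1-\sqrt{1-2a}$. Constant functions show that neither the center-Lipschitz constant nor the Lipschitz constant on a smaller ball is less than $1$.

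Let $\psi(v):=\int_0^1v(t)\,dt$. For $v\in\ker\psi$,
$$\|v-F'(x^*)v\|\le\|v\|\int_0^1|t-\tfrac12|\,dt=\tfrac14\|v\| .$$
So $\kappa=3/4$ and $N=7$. With $\beta=0$, the method converges for all $\eta\le1/490$ and all $a\le1/2$. At $a=1/2$, neither (1.7) nor (1.8) allows any $\eta>0$.

**Example 5.2.** Let $X=\mathbb C$, $m\ge4$, $\delta:=\tanh(2^{-m-1}\pi)$, $x_0=0$, and
$$F(z):=z-\tfrac12(1-\delta^2)-\tfrac12z^2 .$$
Then $\alpha\gamma<1/2$, the best constant in (1.9) is $\kappa=\delta$, and $N=m+6$. An exact Newton step sends $1-\delta\coth\xi$ to $1-\delta\coth2\xi$. Put
$$\xi_n:=2^{n-m-1}\pi\,e^{i\pi n/(2m)},\qquad x_n:=1-\delta\coth\xi_n\qquad(0\le n\le m).$$
For $n<m$ we have $|\xi_{n+1}|\le\pi/2$ and $|\xi_{n+1}-2\xi_n|\le\pi|\xi_{n+1}|/(2m)$. Moreover $|\sinh\zeta|\ge\sin|\zeta|\ge2|\zeta|/\pi$ for $|\zeta|\le\pi/2$, and $|\sinh\zeta|\le1.07|\zeta|$ for $|\zeta|\le\pi^2/16$. Hence
$$\frac{|r_n|}{|F(x_n)|}=\frac{|\sinh(\xi_{n+1}-2\xi_n)|}{|\sinh\xi_{n+1}|}\le\frac3m .$$
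But $x_m=1$, where $F'(x_m)=0$ and $F(x_m)\ne0$. No further step with relative residual below $1$ exists. Thus, for $\beta=0$, the method can break down at $\eta=3/(N-6)$, while it always converges for $\eta\le1/(10N^2)$.
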